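\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}

\title{Random Small-Step Limits and Invariance\\ of the Natural Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural gradient method is commonly regarded as reparametrisation invariant in the limit of small step sizes. The usual justification requires the Gram matrix to keep its rank along the trajectory. We determine the limit when the trajectory runs into a hypersurface of folds, where the rank drops. Although the method is deterministic, it converges in law to a random jump process. This process follows the natural gradient flow, and it leaves the hypersurface by jumps along straight lines in the parameter space, with intensity $d\rho/\rho^2$ for the signed length $\rho$. Its law depends on the parametrisation. We use this to settle the invariance question for generic overparametrised systems: the method is asymptotically reparametrisation invariant if and only if there is no attracting fold. The same jumps expel the method from spurious local minima on the hypersurface, in a time that stays bounded as the step size tends to zero.
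\end{abstract}

\section{Introduction}

The natural gradient of Amari \cite{amari} is defined on the model and makes no reference to parameters. The natural gradient method takes straight steps in a parameter space, so its trajectory does depend on the parameters. This dependence is usually treated as a discretisation error that disappears with the step size \cite{martens,song}. The corresponding results need a regular vector field along the trajectory. Convergence proofs for overparametrised networks likewise keep the Jacobian at full rank \cite{zhang}, or stop when the flow blows up \cite{arbel}. The continuous-time dynamics near particular singularities of small networks is analysed in \cite{revisited}.

Van Oostrum, M\"uller and Ay \cite{oma} studied invariance with no assumption on the rank. They proved that the update direction, pushed forward to the model, is reparametrisation invariant at every point. They also proved that the non-proper points, where the coordinate vectors fail to span the tangent space of the model, have an image of measure zero. These two facts suggest that the method becomes invariant for small steps, at least from almost every initial value. However, a set of measure zero can attract an open set of trajectories in finite time. The flow then ceases to exist, while the method keeps running.

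In this paper we find out what the method does from then on. Theorem \ref{limit} shows that at a hypersurface of attracting folds its small-step limit is an explicit Markov process with jumps of order one. Theorem \ref{criterion} shows that, for generic parametrisations, attracting folds are exactly the obstruction to asymptotic invariance. Whether the efficiency of the method is due to its invariance is described as an open problem in \cite{oma}. Proposition \ref{escape} exhibits one benefit that comes from the failure of invariance: the method escapes from local minima at which the flow ends.

The closest earlier work lies in ergodic theory. For the equation $\dot y=-1/y$ on the line, the Euler step is a rescaling of Boole's transformation $y\mapsto y-1/y$. Stable limit laws for this map and related interval maps are due to Thaler \cite{thaler} and, in functional form, to Sera \cite{sera}. In that case the operator \eqref{generator} below is the generator of Az\'ema's martingale \cite{emery}. Those limit laws concern a single fixed map. In our setting no rescaling removes the step size, the dimension is arbitrary, and the jumps also move the remaining coordinates. Heavy-tailed steps have been found for Newton's method with a noisy Hessian \cite{kusmierz} and for gradient descent with an added chaotic signal \cite{lim}. Here nothing is added to the algorithm, so the result is an instance of what is called spontaneous stochasticity \cite{drivas}.

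\section{The small-step limit}\label{main}

We use the setting of \cite{oma}. Let $(\cZ,g)$ be a Riemannian manifold, $\Xi\subset\bR^d$ open, $\phi\colon\Xi\to\cZ$ a smooth parametrisation and $\cL\colon\cZ\to\bR$ a smooth objective. Write $G(\xi)$ for the Gram matrix of $d\phi_\xi$, $G^+(\xi)$ for its Moore--Penrose inverse, and $\nabla_\xi\cL$ for the Euclidean gradient of $\cL\circ\phi$. The natural gradient method with step size $\eta>0$ is
\begin{equation}\label{method}
\xi_{k+1}=E_\eta(\xi_k):=\xi_k+\eta V(\xi_k),\qquad V(\xi):=-G^+(\xi)\nabla_\xi\cL .
\end{equation}
This section uses only the following property of $V$. We will see in Section \ref{invariance} how it arises from folds of $\phi$.

\begin{definition}[Wall]
Let $O\subset\Xi$ be open and let $\Sigma\subset O$ be a smooth hypersurface, closed in $O$, such that $V$ is smooth on $O\setminus\Sigma$. We call $\Sigma$ a \emph{wall} if it is the zero set of a smooth function $D$, defined near $\Sigma$, such that $N=DV$ extends smoothly across $\Sigma$ and $dD(N)<0$ on $\Sigma$.
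\end{definition}

The flow of $-N$ gives coordinates $(\zeta,r)\in\Sigma\times\bR$ on a tube around $\Sigma$, in which $V=-D^{-1}\partial_r$. Replace $r$ by the smooth coordinate $y$ of the same sign with $y^2/2=\int_0^rD\,dr'$. Then
\begin{equation}
V=-K/y,\qquad K:=\partial_y .
\end{equation}
We write Lebesgue measure on the tube as $j(\zeta,y)\,d\sigma(\zeta)\,dy$, with $j(\zeta,0)=1$.

Let $\Phi_t$ be the flow of $V$ in $O\setminus\Sigma$, and $\tau(\xi)$ the lifetime of the flow line of $\xi$. Put $\tau=0$ on $\Sigma$ and outside $O$. Let $B$ consist of $\Sigma$ and of all $\xi$ whose flow line ends at a point $\pi(\xi)\in\Sigma$. On the tube, $\pi=\zeta$ and $\tau=y^2/2$. Hence $B$ is open and $\pi\colon B\to\Sigma$ is a submersion. For $\zeta\in\Sigma$ and $\rho\in\bR$ we set
\begin{equation}
\Gamma(\zeta,\rho):=\zeta+\rho K(\zeta)\in\bR^d,\qquad \pi_\rho(\zeta):=\pi(\Gamma(\zeta,\rho)),
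\end{equation}
where the latter is defined if $\Gamma(\zeta,\rho)\in B$. Since $d\pi(K)=0$ and $dy(K)=1$, we have on compact subsets of $\Sigma$
\begin{equation}\label{small}
\|\pi_\rho-\mathrm{id}\|_{C^1}=O(\rho^2),\qquad \tau(\Gamma(\zeta,\rho))=\rho^2/2+O(\rho^3).
\end{equation}
The limit process is pieced together from excursions, in the manner of It\^o.

\begin{definition}[Jump process]
Let $X_0\in O$. Let $(s_i,\rho_i)$ be an independent Poisson point process on $(0,\infty)\times(\bR\setminus\{0\})$ with intensity $ds\,d\rho/\rho^2$. Put $X_t=\Phi_t(X_0)$ for $t<T_0:=\tau(X_0)$. If $X_0\in B$, put $\zeta_0=\pi(X_0)$ and solve
\begin{equation}\label{boundary}
\zeta_s=\zeta_0+\sum_{s_i\le s}\big(\pi_{\rho_i}(\zeta_{s_i-})-\zeta_{s_i-}\big),\qquad
T_s=T_0+\sum_{s_i\le s}\tau\big(\Gamma(\zeta_{s_i-},\rho_i)\big).
\end{equation}
During $[T_{s_i-},T_{s_i})$ the process $X$ runs through the flow line of the \emph{landing point} $\Gamma(\zeta_{s_i-},\rho_i)$, and $X_{T_s}=\zeta_s$. The construction ends after a flow line that starts outside $B$, or when $\zeta$ has left every compact subset of $\Sigma$. Its total duration is $T_\dagger\in[0,\infty]$. We set $X_t=\dagger$ for $t\ge T_\dagger$, and all functions vanish at $\dagger$.
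\end{definition}

Almost surely $\sum_{s_i\le s}\min(\rho_i^2,1)$ is finite for all $s$ and tends to infinity with $s$. By \eqref{small}, the first equation in \eqref{boundary} is therefore a Stieltjes equation with locally Lipschitz coefficients. Picard iteration in charts solves it uniquely, path by path. The paths of $X$ are right-continuous, and they are relatively compact in $O$ on $[0,t]$ for each $t<T_\dagger$.

Our main result is that $X$ is the limit of the deterministic iteration \eqref{method}.

\begin{theorem}\label{limit}
Let $\Sigma\subset O$ be a wall and let $\xi_0=X_0$ have a probability density on $O$. For all $0\le t_1\le\dots\le t_m$ and all Borel functions $q_1,\dots,q_m\colon\bR^d\to[0,1]$, every limit point as $\eta\to0$ of
\begin{equation}\label{difference}
\bE\prod_{i=1}^m q_i\big(\xi_{\lfloor t_i/\eta\rfloor}\big)-\bE\prod_{i=1}^m q_i(X_{t_i})
\end{equation}
lies in $[0,\bP(T_\dagger\le t_m)]$. This holds however the iteration is continued or stopped after it leaves $O\setminus\Sigma$.

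If $T_\dagger=\infty$ almost surely, then $\xi_{\lfloor t/\eta\rfloor}$ converges to $X_t$ in finite-dimensional distributions, and for each $t$ its law converges in total variation.
\end{theorem}

\begin{remark}
The effect can be checked by hand for $V(\xi)=-1/\xi$. Here $E_\eta$ maps the centred Cauchy law of scale $b$ to that of scale $b+\eta/b$. As $\eta\to0$, the scale at time $t$ tends to $\sqrt{b^2+2t}$. The iterates thus spread out, although every flow line runs into the origin.
\end{remark}

The proof follows densities, which evolve regularly even though single orbits do not. It rests on three lemmas.

\begin{lemma}\label{ac}
The map $\Gamma$ is a local diffeomorphism almost everywhere. If $X_0$ has a density, then for each $s$ the law of $\zeta_s$, on the event that it is defined, is absolutely continuous with respect to $\sigma$. Almost surely no landing point lies in a given null set.
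\end{lemma}

\begin{proof}
For fixed $\zeta$, the Jacobian determinant of $\Gamma$ is a polynomial in $\rho$. It is non-zero at $\rho=0$, because $K$ is transverse to $\Sigma$. This gives the first claim. Hence preimages of null sets under $\Gamma$ and under $\pi\circ\Gamma$ are null.

The law of $\zeta_0$ is absolutely continuous because $\pi$ is a submersion. It suffices to consider paths that stay in a compact set $C\subset\Sigma$ up to time $s$. By \eqref{small} there are $L$ and $\delta$ with $L\delta^2\le1/2$ such that
\[
|\pi_\rho(\zeta)-\pi_\rho(\zeta')|\ge(1-L\rho^2)|\zeta-\zeta'|\qquad(\zeta,\zeta'\in C,\ |\rho|\le\delta).
\]
Condition on all Poisson points with $|\rho_i|\le\delta$, and on the times of the finitely many others before $s$. Between two such times, the solution map of \eqref{boundary} shrinks distances at most by the factor $\prod(1-L\rho_i^2)>0$. It thus has a Lipschitz inverse and preserves absolute continuity. At each of these times, $\rho_i$ has a density and is independent of $\zeta_{s_i-}$, so $\pi\circ\Gamma$ preserves absolute continuity as well. This proves the second claim. The third follows from the compensation formula for Poisson processes.
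\end{proof}

Let $O_\eta$ be the set of points in $O\setminus\Sigma$ where $\det dE_\eta\ne0$. For $p\in L^1(O)$, let $P_\eta p$ be the density on $O$ of the image of $p1_{O_\eta}d\xi$ under $E_\eta$. Then $P_\eta$ is a positive contraction of $L^1(O)$. For $p\in C_c^\infty(O)$, let $\cJ p$ be the density on $O\setminus\Sigma$ of the image of $p(\zeta)\,d\sigma\,d\rho/\rho^2$ under $\Gamma$, and put
\begin{equation}\label{generator}
\cA p:=-\dv(pV)+\cJ p .
\end{equation}
In general both terms are of order $y^{-2}$ at the wall.

\begin{lemma}\label{consistency}
For $p\in C_c^\infty(O)$ we have $\cA p\in L^1(O)$, and $(P_\eta p-p)/\eta\to\cA p$ in $L^1(O)$.
\end{lemma}

\begin{proof}
If $p$ is supported away from $\Sigma$, this is the change of variables formula. By a partition of unity we may therefore assume that $p$ is supported very close to a point $\zeta^*\in\Sigma$. There
\[
E_\eta(\xi)=\Psi_\rho(\xi):=\xi+\rho K(\xi),\qquad \rho=-\eta/y(\xi).
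\]
Let $\chi$ be a smooth cut-off with small support that equals $1$ near $0$. We split $p$ into $(1-\chi(\rho))p$ and $\chi(\rho)p$.

\emph{Long steps.} Substitute $y=-\eta/\rho$. The first part, divided by $\eta$, becomes the measure
\[
(pj)(\zeta,-\eta/\rho)\,(1-\chi(\rho))\,d\sigma\,d\rho/\rho^2 .
\]
It converges in total variation to $p(\zeta)(1-\chi(\rho))\,d\sigma\,d\rho/\rho^2$. In the same variables $E_\eta$ converges to $\Gamma$ locally in $C^1$. By Lemma \ref{ac}, all but an arbitrarily small part of the mass lies in finitely many closed balls near which $\Gamma$ is a diffeomorphism. Changing variables on these balls shows that the image densities converge in $L^1$. The limit is the part of $\cJ p$ with weight $1-\chi$.

\emph{Short steps.} For $\xi'$ near $\zeta^*$ and small $\rho$, define
\[
Y=y(\Psi_\rho^{-1}\xi'),\qquad H=-\rho Y,\qquad F=\chi(\rho)\,\frac{p}{\det d\Psi_\rho}(\Psi_\rho^{-1}\xi').
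\]
The relevant preimages of $\xi'$ under $E_\eta$ correspond to the roots $\rho$ of $H=\eta$. At such a preimage, $dE_\eta=d\Psi_\rho+\eta Y^{-2}K\otimes dy$. Since $\partial_\rho Y=-dy((d\Psi_\rho)^{-1}K)$, we get
\[
\det dE_\eta=\det d\Psi_\rho\cdot\frac{\partial_\rho H}{-Y}.
\]
At $(\rho,\xi')=(0,\zeta^*)$ we have $\partial_\rho H=0$ and $\partial_\rho^2H=2$. The Morse lemma with parameters gives a smooth coordinate $r(\rho,\xi')$ with $\partial_\rho r>0$ and
\[
H=r^2-r_0^2,\qquad r_0:=r(0,\xi').
\]
We take the supports of $p$ and $\chi$ so small that $F$ has compact support in the domain of this coordinate. Then $W:=-FY/\partial_\rho r$, extended by zero, is a smooth function of $(r,\xi')$ with compact support.

The roots are $r=\pm\bar r$, where $\bar r=\sqrt{r_0^2+\eta}$. As $\bar r>|r_0|$, the numbers $\rho$ and $r$ have the same sign at each root. So $-Y/\partial_\rho H=\eta/(2\rho r\,\partial_\rho r)$ is positive there, and the image density of the second part is
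\begin{equation}\label{even}
\sum_{\pm}F\,\frac{-Y}{\partial_\rho H}=\frac{W(\bar r,\xi')-W(-\bar r,\xi')}{2\bar r}.
\end{equation}
The right-hand side is a smooth even function of $\bar r$, and $\partial_\eta=(2\bar r)^{-1}\partial_{\bar r}$. Its derivative in $\eta$ is therefore bounded, uniformly in $\xi'$ and $\eta\ge0$.

It remains to expand \eqref{even} at $\eta=0$ for $\xi'\notin\Sigma$, where the roots are simple. The root near $\rho=0$ is an ordinary Euler step, and contributes $p-\eta\dv(pV)+o(\eta)$. The other root tends to the zero $\rho_0$ of $Y$, and contributes
\[
\frac{\eta F}{\rho\,\partial_\rho H}=\eta\,\frac{F}{\rho^2|\partial_\rho Y|}\Big|_{\rho=\rho_0}+o(\eta).
\]
By the coarea formula, the coefficient of $\eta$ is the part of $\cJ p$ with weight $\chi$. Dominated convergence completes the proof.
\end{proof}

The last lemma shows that $\cA$ determines the evolution up to time $T_\dagger$. Call a smooth function $\kappa\colon O\to[0,\infty)$ \emph{admissible} if the following holds for every initial density: almost surely on $\{T_\dagger<\infty\}$, either $X$ ends by landing outside $O$, or $\int_0^{T_\dagger}\kappa(X_t)\,dt=\infty$.

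\begin{lemma}\label{unique}
Admissible functions exist. Let $\kappa$ be admissible, $\lambda>0$ and $q\in C_c(O)$. Suppose that $u\in L^\infty(O)$ satisfies
\begin{equation}\label{weak}
\int u\,\big((\lambda+\kappa)p-\cA p\big)=\int qp\qquad\text{for all }p\in C_c^\infty(O).
\end{equation}
Then, for every initial density,
\begin{equation}\label{resolvent}
\bE\,u(X_0)=\bE\int_0^{T_\dagger}e^{-\lambda t-\int_0^t\kappa(X_{t'})dt'}\,q(X_t)\,dt .
\end{equation}
\end{lemma}

The proof is given in Appendix \ref{appunique}.

\begin{proof}[Proof of Theorem \ref{limit}]
We use the following form of the Trotter--Chernoff theorem \cite[Chapter 1, Theorems 2.12 and 6.5]{ek}. Let $Q_\eta$ be linear contractions of a Banach space such that $(Q_\eta p-p)/\eta\to Ap$ on a dense subspace. Suppose that the image of this subspace under $\lambda-A$ is dense for some $\lambda>0$. Then the closure $\bar A$ generates a strongly continuous contraction semigroup $S_t$, and $Q_\eta^{\lfloor t/\eta\rfloor}p\to S_tp$ for all $p$, locally uniformly in $t$.

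Fix an admissible $\kappa$ and take $Q_\eta p=P_\eta(e^{-\eta\kappa}p)$ on $L^1(O)$. Lemma \ref{consistency} gives $A=\cA-\kappa$ on $C_c^\infty(O)$. By Lemma \ref{unique} with $q=0$, only $u=0$ annihilates the range of $\lambda-A$, so this range is dense.

Now let $q\in C_c(O)$, let $p$ be the density of $X_0$, and apply Lemma \ref{unique} to $u=((\lambda-\bar A)^{-1})^*q$. It shows that the two sides of
\begin{equation}\label{semigroup}
\int q\,S_tp=\bE\Big[e^{-\int_0^t\kappa(X_{t'})dt'}q(X_t)\Big]
\end{equation}
have the same Laplace transform. Both are right-continuous in $t$, so they are equal. In particular $X_t\notin\Sigma$ almost surely. The strong Markov property of the Poisson process at $\inf\{s:T_s>t\}$ gives the Markov property of $X$ at time $t$.

Put $k_i=\lfloor t_i/\eta\rfloor$ and $\Lambda=1_O(\xi_{k_m})\prod_{k<k_m}(1_{O_\eta}e^{-\eta\kappa})(\xi_k)\in[0,1]$. Then
\begin{align*}
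\bE\Big[\Lambda\prod_iq_i(\xi_{k_i})\Big]
&=\int q_m\,Q_\eta^{k_m-k_{m-1}}\big(q_{m-1}\cdots q_1\,Q_\eta^{k_1}p\big)\\
&\longrightarrow\bE\Big[e^{-\int_0^{t_m}\kappa(X_t)dt}\prod_iq_i(X_{t_i})\Big].
\end{align*}
Taking all $q_i=1$ gives the limit of $\bE\Lambda$. We also have $\Lambda\prod q_i\le\prod q_i\le\Lambda\prod q_i+1-\Lambda$. Replacing $\kappa$ by the admissible function $\alpha\kappa$ and letting $\alpha\downarrow0$ yields both bounds for \eqref{difference}.

Finally, the law of $\xi_{\lfloor t/\eta\rfloor}$ dominates $Q_\eta^{\lfloor t/\eta\rfloor}p$, and the law of $X_t$ dominates its $L^1$ limit $S_tp$. If $T_\dagger=\infty$ almost surely, the mass of $S_tp$ tends to one as $\alpha\downarrow0$. This gives convergence in total variation.
\end{proof}

\section{Invariance properties of the limit}\label{invariance}

We now consider systems with $d\ge n:=\dim\cZ$, and call $\xi$ \emph{proper} if $d\phi_\xi$ is onto. Put $v=-\grad^\cZ\cL$. At a proper point, $V$ is the solution of $d\phi(V)=v$ of least Euclidean norm.

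\subsection{Folds}

\begin{definition}[Fold]
A point of $\Xi$ is a \emph{fold} if, in suitable local coordinates centred at this point and its image,
\[
\phi(x,y,w)=(x,Q(y)),\qquad x\in\bR^{n-1},\quad y\in\bR^\ell,\quad w\in\bR^{d-n+1-\ell},
\]
where $\ell\ge1$ and $Q$ is a non-degenerate quadratic form. If $Q$ is definite, the local image is a half-space. The fold is \emph{attracting} if $Q$ is definite and $v$ points strictly out of this half-space. We say that $\phi$ is of \emph{fold type} if the non-proper points that are not folds have an image of $(n-1)$-dimensional Hausdorff measure zero.
\end{definition}

Generic parametrisations are of fold type. Indeed, by Thom's transversality theorem, for a residual set of smooth maps the non-proper points other than folds lie in countably many submanifolds of dimension at most $n-2$ \cite{gg}. The variables $w$ allow the class to include parametrisations with continuous symmetries as well.

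Suppose that $v$ is transverse to the image $\{z_n=0\}$ of the folds, where $z_n$ is the last coordinate on $\cZ$. Choose coordinates $(c,h)$ on $\cZ$ with $v=\partial_h$, such that $c=x$ and $h=0$ on this hypersurface. Then $h=bz_n$ with $b\ne0$. Replace $x$ by $c\circ\phi$ and $y$ by $\sqrt{2|b\circ\phi|}\,y$. After a possible change of the sign of $Q$, we obtain
\begin{equation}\label{normal}
\phi(c,y,w)=\big(c,\tfrac12Q(y)\big),\qquad v=\partial_h .
\end{equation}
In this form the fold is attracting exactly when $Q$ is negative definite.

If $\ell=1$ and $Q=-y^2$, then $V=-K/y$, where $K$ is the least-norm solution of $dc(K)=0$, $dy(K)=1$. Thus \emph{attracting folds with $\ell=1$ locally form a wall}, and the jumps point along the kernel of $d\phi$. When $d=n$, every fold has $\ell=1$.

\subsection{A criterion for asymptotic invariance}

\begin{definition}[Asymptotic reparametrisation invariance]
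Let $\psi_i=\phi\circ f_i$ for diffeomorphisms $f_i\colon\Theta_i\to\Xi$, $i=1,2$. Let $\theta^i_k$ be the iterates of the method for $\psi_i$, started at $f_i^{-1}(\xi_0)$. The two runs \emph{merge} if, for all $T>0$ and all compact sets $C_i\subset\Theta_i$,
\[
\max_k\ \mathrm{dist}\big(\psi_1(\theta^1_k),\psi_2(\theta^2_k)\big)\longrightarrow0\qquad(\eta\to0).
\]
The maximum is over those $k\le T/\eta$ up to which each run has stayed in its set $C_i$. The method is \emph{asymptotically reparametrisation invariant} for $(\phi,\cL)$ if, for every pair $f_1,f_2$, the runs merge for almost every proper $\xi_0$.
\end{definition}

\begin{theorem}\label{criterion}
Let $\phi$ be of fold type. The natural gradient method is asymptotically reparametrisation invariant for $(\phi,\cL)$ if and only if there is no attracting fold.
\end{theorem}

\begin{proof}
\emph{Suppose that there is no attracting fold.} We claim that, for almost every proper $\xi_0$, the flow line of $V$ in the proper set either exists for all $t\ge0$ or is not relatively compact in $\Xi$. The argument combines Smale's use of Sard's theorem for Newton flows \cite{smale} with the avoidance of strict saddles \cite{lee}.

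Consider a relatively compact flow line with finite lifetime. Its image is an integral curve of $v$. This curve converges to a point where $v\ne0$, since otherwise the flow line would be constant. Cover $\{v\ne0\}$ by countably many charts $U$ with coordinates $(c,h)$ and $v=\partial_h$. The flow maps at rational times are local diffeomorphisms. It therefore suffices to show that the following set $A$ is null: the proper points whose flow line has finite lifetime and is relatively compact in $\phi^{-1}(U)$.

The map $c\circ\phi$ is a submersion at proper points. By Fubini's theorem, we need only show that $A$ meets almost every level set $F$ of $c\circ\phi$ in a null subset of $F$. By Sard's theorem almost every level is regular. Since $\phi$ is of fold type, almost every level set contains no non-proper points other than folds. Fix a level set with both properties.

The critical points of $h\circ\phi$ on $F$ are the folds in $F$. At these points $v$ is transverse to the image of $d\phi$, because the level is regular. By \eqref{normal}, $h\circ\phi|_F$ is locally a constant plus $Q(y)/2$, where $Q$ has a positive eigenvalue. The least-norm property gives
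\[
V=\nabla^F(h\circ\phi)\big/\,|\nabla^F(h\circ\phi)|^2,
\]
where $\nabla^F$ is the gradient for the metric induced on $F$. So the flow line of a point of $A\cap F$ traces a complete, relatively compact forward orbit of $\nabla^F(h\circ\phi)$. The function is Morse--Bott, so this orbit converges to a critical point. By the centre-stable manifold theorem \cite[Theorem III.7]{shub}, the forward orbits that remain near such a point lie in a submanifold of positive codimension. Countably many such neighbourhoods cover the critical set, and the claim follows.

Take $\xi_0$ as in the claim, a time $T$ and a compact set $C$. The flow line exists either on $[0,T]$ or on a shorter closed interval at the end of which it is outside $C$. Euler's method converges uniformly on this interval. Hence, up to time $T$ or the exit from $C$, the points $\phi(\xi_k)$ approach the integral curve of $v$ through $\phi(\xi_0)$. The hypotheses also hold for $\psi_1$ and $\psi_2$, and the curve is the same for both. So the runs merge.

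\emph{Suppose that there is an attracting fold.} Use \eqref{normal} with $Q=-|y|^2$. The inverse of this chart agrees near $0$ with a diffeomorphism $f_1\colon\Theta\to\Xi$. To see this, write it as an affine map followed by a germ tangent to the identity, and cut the latter off outside a small ball. Thus $\psi_1=(c,-|y|^2/2)$ on a box $\{|c|,|y|,|w|<2R\}$.

Let $\gamma_1=\mathrm{id}$. Let $\gamma_2$ be an odd increasing diffeomorphism of $\bR$ with $\gamma_2(1)=2$ that is the identity near $0$ and outside $[-3,3]$. Put $\gamma_{i,\varepsilon}(r)=\varepsilon\gamma_i(r/\varepsilon)$ for $3\varepsilon<R$. Let $\beta(c,w)\in[0,1]$ be a cut-off supported in $\{|c|,|w|<R\}$ that equals $1$ near $0$. We obtain $\psi_2$ by composing $\psi_1$ with the compactly supported diffeomorphism
\[
(c,y,w)\mapsto\Big(c,\ \big((1-\beta)|y|+\beta\gamma_{2,\varepsilon}(|y|)\big)\frac{y}{|y|},\ w\Big).
\]
For $(c,w)$ near $0$ and a unit vector $\omega$, both methods move along the line $r\mapsto(c,r\omega,w)$ as long as $|r|<R$. On this line they are the Euler schemes for $\dot r=-1/(\gamma_{i,\varepsilon}\gamma_{i,\varepsilon}')(r)$. This equation has a wall at $0$, with $\tau=\gamma_{i,\varepsilon}^2/2=-h\circ\psi_i$.

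Let $X^i$ be its jump process for $\varepsilon=1$ and $O=\bR$. Given $t>0$, start both processes uniformly on a small interval $(0,r_*)$ on which $\gamma_2=\mathrm{id}$ and $\tau<t$. The durations of the excursions have the tail intensity $\nu_i(a)=2/\gamma_i^{-1}(\sqrt{2a})$. The compensation formula gives
\[
\bP\big(\tau(X^i_t)>a\big)=\bE\int_0^\infty1_{\{T_s\le t\}}\,\nu_i(a+t-T_s)\,ds .
\]
The ratio of these probabilities for $a=2$ and $a=9/2$ therefore lies between $\nu_i(2+t)/\nu_i(9/2)$ and $\nu_i(2)/\nu_i(9/2+t)$. As $t\to0$, it tends to $3/2$ for $i=1$ and to $3$ for $i=2$. So we can fix $t$ and a Lipschitz function $q\colon\bR\to[0,1]$ with
\[
\Delta:=\big|\bE\,q(\tau(X^1_t))-\bE\,q(\tau(X^2_t))\big|>0 .
\]

For general $\varepsilon$ and $O=(-R,R)$, the jump process is $\varepsilon X^i_{\,\cdot/\varepsilon^2}$, stopped when it lands outside $O$. The probability of stopping by time $\varepsilon^2t$ tends to zero with $\varepsilon$. Choose $(c,w)$ uniformly near $0$, $\omega$ uniformly on the sphere and $r$ uniformly in $(0,\varepsilon r_*)$. This gives a common initial value with a density.

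Fix a small $\varepsilon$ and apply Theorem \ref{limit} on each line, stopping the runs when $|r|\ge R$. For all small $\eta$, both runs stay in $|r|<R$ up to step $k=\lfloor\varepsilon^2t/\eta\rfloor$ with probability at least $1-\Delta/4$. Moreover, the two expectations of $q(-h(\psi_i(\theta^i_k))/\varepsilon^2)$ differ by at least $\Delta/2$. If the runs merged almost surely, this difference would be at most $\Delta/4+o(1)$. Hence they do not.
\end{proof}

\begin{remark}
It is shown in \cite{oma} that no non-trivial update direction is pointwise independent of the parametrisation. The first half of the proof gives an almost sure substitute. Within the class of parametrisations of fold type without attracting folds, the limiting curve depends only on its starting point in $\cZ$, even for parametrisations that are not related by a diffeomorphism.
\end{remark}

\subsubsection*{Example 1}

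Consider the mixture $\frac12\mathcal N(\xi,1)+\frac12\mathcal N(-\xi,1)$, and let $G$ be its Fisher information. Let $\cL$ be the mean negative log-likelihood of a sample $x_1,\dots,x_M$ with second moment $m_2<1$. For a large standard normal sample, this inequality holds with probability close to one half. We have
\[
\cL'(\xi)=\xi-\frac1M\sum_ix_i\tanh(\xi x_i),\qquad G(\xi)=2\xi^2+O(\xi^4),
\]
and $G\to1$ as $|\xi|\to\infty$. Since $\xi\cL'(\xi)\ge(1-m_2)\xi^2$, the maximum likelihood estimate is $0$, and every flow line reaches it in finite time. As $\xi V(\xi)\to(m_2-1)/2$ at $0$, the origin is a wall in $O=\bR$, and $T_\dagger=\infty$.

The variable $\tau(X_t)$ is the overshoot of the subordinator $T$ over the level $t$. The tail of its L\'evy measure at $\tau(\xi)$ is proportional to $1/|\xi|$. Its mean is finite because $\tau(\xi)\sim\log|\xi|$ at infinity. For a non-lattice subordinator with finite mean and no drift, the overshoot converges in law, and the limit density is proportional to that tail \cite{bhs}. Using $|d\tau|=d\xi/|V|$ and the symmetry of the jumps, we find
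\begin{equation}\label{mixture}
\lim_{t\to\infty}\lim_{\eta\to0}\ \mathrm{law}\big(\xi_{\lfloor t/\eta\rfloor}\big)\ \propto\ \frac{G(\xi)}{|\xi\,\cL'(\xi)|}\,d\xi .
\end{equation}
The iterates do not concentrate at the estimate, and their limit law has tails of order $\xi^{-2}$. If the method is run in the parameter $\theta=\xi+\xi^3$, the same computation replaces the factor $\xi$ in \eqref{mixture} by $\xi+\xi^3$. The two parametrisations thus produce different distributions on the model.

\subsubsection*{Example 2}

Folds persist under overparametrisation. Consider a $\tanh$ network with one hidden layer of width $m$, evaluated on $n=2s+1\ge3$ generic scalar inputs and trained with the squared error. For every $m>s$ it has a definite fold with $\ell=m-s$, at which several hidden units coincide. This fold is attracting for an open half-space of label vectors. See Appendix \ref{appnetwork} for the calculation.

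The second half of the proof of Theorem \ref{criterion} needs only one attracting fold. So for these labels asymptotic invariance fails, however large $m$ is. For $m=s+1$ the folds form a wall, and Theorem \ref{limit} describes the limit in the usual weights.

\section{Practical considerations}

\subsubsection*{Escape from local minima}

The jump sizes are unbounded. A wall therefore cannot hold the method, even where it ends every nearby flow line.

\begin{proposition}\label{escape}
Let $\Sigma\subset O$ be a wall, where $O$ has full measure in $\bR^d$. Let $C\subset O$ be compact, with $V\ne0$ on $C\setminus\Sigma$. Then, for every initial density,
\[
\lim_{T\to\infty}\ \liminf_{\eta\to0}\ \bP\big(\xi_k\notin C\text{ for some }k\le T/\eta\big)=1 .
\]
\end{proposition}

\begin{proof}
On the compact set $C\setminus B$, the function $\cL\circ\phi$ decreases along $V$ at a rate bounded away from zero. So every flow line that starts in $O\setminus B$ leaves $C$. By Lemma \ref{ac}, almost surely all landing points lie in $O\setminus\Sigma$.

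If $X$ stayed in $C$ until $T_\dagger$, the construction \eqref{boundary} would therefore continue for all $s$. It would then meet a point with $|\rho_i|\min_{C\cap\Sigma}|K|>\operatorname{diam}C$, which is a contradiction. By right-continuity, almost surely $X_t\in O\setminus C$ for some rational $t$.

Choose $t_1<\dots<t_m$ such that this happens at one of these times with probability close to one. The result follows by applying the lower bound of Theorem \ref{limit} to the disjoint events $\{X_{t_1},\dots,X_{t_{i-1}}\in C,\ X_{t_i}\in O\setminus C\}$.
\end{proof}

For instance, let $\Xi=\bR^d$ and let almost every point be proper. Suppose that $\cL\circ\phi$ has a local minimum at a fold with $\ell=1$, and that $v\ne0$ at its image. Then $v$ is an outward normal of the local image, so the fold is attracting. The proposition applies to a small ball $C$ around the minimum, with $O$ the union of the proper set and a slightly larger open ball. With high probability the method leaves $C$ within $O(1/\eta)$ steps, which is the order of the number of steps needed to travel a unit distance in a regular region.

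\subsubsection*{Scope of the results}

All statements concern the exact method with a constant step size. Damping, clipping and line searches change the long steps and are not covered. Theorem \ref{limit} describes the method only up to $T_\dagger$, and we do not claim that $T_\dagger$ is always infinite. At attracting folds with $\ell\ge2$, Theorem \ref{criterion} decides the invariance question, but we have not identified the limit in an arbitrary parametrisation.

\section{Conclusion}

The pointwise invariance of the update direction does not in general pass to the small-step limit of the natural gradient method. For generic overparametrised systems it does so exactly when there is no attracting fold. At a hypersurface of attracting folds the limit is a Markov process. Its continuous motion is determined by the geometry of the model, while its jumps are determined by the straight lines of the parameter space. These jumps can prevent convergence to an optimum on the boundary of the model, and they also free the method from spurious local minima.

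\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{unique}}\label{appunique}

\emph{Existence of $\kappa$.} It suffices to treat one everywhere positive initial density. Consider the event that $T_\dagger<\infty$ and $X$ does not land outside $O$. On this event, either the last flow line or the path $\zeta$ leaves every compact subset of $O$. Indeed, a flow line outside $B$ never enters the tube, and $T_s\to\infty$ by \eqref{small} if $\zeta$ stays in a compact set for all $s$.

Let $C_i$ be an exhaustion of $O$ by compact sets, each contained in the interior of the next. On the event above, $X$ spends a positive time $t_i$ in $O\setminus C_i$. Choose $c_i$ with $\bP(0<t_i<1/c_i)\le2^{-i}$. Then choose a smooth $\kappa\ge\sum_ic_i1_{O\setminus C_i}$, which is possible because the sum is locally finite. By the Borel--Cantelli lemma, $\kappa$ is admissible.

\medskip
Now let $u$ satisfy \eqref{weak}. Extend it by zero outside $O$, and write $a=\lambda+\kappa$.

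\medskip
\emph{Step 1: the equation along flow lines.} Test functions supported away from $\Sigma$ give $Vu=au-q$ there, in the sense of distributions. For $p=y\tilde p$ with $\tilde p$ supported in the tube, we have $\cJ p=0$ and $\cA p=\dv(\tilde pK)$. So $Ku=-y(au-q)$ on the whole tube, and the two one-sided traces of $u$ on $\Sigma$ agree. Call this trace $u_0\in L^\infty(\Sigma)$.

Define
\[
R(\xi)=\int_0^{\tau(\xi)}e^{-\int_0^ta(\Phi_{t'}\xi)dt'}q(\Phi_t\xi)\,dt,\qquad
w(\xi)=1_B(\xi)\,e^{-\int_0^{\tau(\xi)}a(\Phi_t\xi)dt}.
\]
By admissibility and $\lambda>0$, the integral of $a$ is infinite along almost every flow line in $O\setminus B$. Integrating the equation along flow lines therefore gives, after a change of $u$ on a null set,
\begin{equation}\label{rep}
u=R+w\cdot(u_0\circ\pi)\qquad\text{on }\bR^d.
\end{equation}
Terms with the factor $w$ are read as zero outside $B$. In particular $u=u_0(\zeta)+O(y^2)$, locally uniformly on the tube.

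\medskip
\emph{Step 2: the equation on the wall.} We claim that, in the sense of distributions on $\Sigma$,
\begin{equation}\label{wall}
\int_{|\rho|>\varepsilon}\big(u(\Gamma(\zeta,\rho))-u_0(\zeta)\big)\frac{d\rho}{\rho^2}\longrightarrow0\qquad(\varepsilon\to0).
\end{equation}
Take $p$ supported in the tube. Let $O^\varepsilon$ be $O$ without the part of $\{|y|\le\varepsilon\}$ over a compact neighbourhood of $\pi(\operatorname{supp}p)$. We integrate by parts in $y$ and use $(pj)(\zeta,\varepsilon)+(pj)(\zeta,-\varepsilon)=2p(\zeta)+O(\varepsilon^2)$. This gives
\begin{equation}\label{transport}
-\int_{O^\varepsilon}u\dv(pV)=\int_{O^\varepsilon}(au-q)p-\frac2\varepsilon\int_\Sigma u_0p\,d\sigma+O(\varepsilon).
\end{equation}

For the jump term, write $y(\Gamma(\zeta,\rho))=\rho+b(\zeta)\rho^2+O(\rho^3)$. The short jumps that miss $O^\varepsilon$ are those with $\rho\in[\rho_-,\rho_+]$, where $\rho_\pm=\pm\varepsilon-b\varepsilon^2+O(\varepsilon^3)$. The long jumps into $O\setminus O^\varepsilon$ have vanishing mass by Lemma \ref{ac}.

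We now replace $[\rho_-,\rho_+]$ by $[-\varepsilon,\varepsilon]$. The correction involves only $\rho$ with $|\rho|=\varepsilon+O(\varepsilon^2)$, a set of bounded $d\rho/\rho^2$ measure. As $\rho\to0$, we have $u_0\circ\pi_\rho\to u_0$ in $L^1_{\mathrm{loc}}$. So in the correction we may replace $u\circ\Gamma$ by $u_0(\zeta)$, with an error $o(1)$. The factor multiplying $u_0(\zeta)$ is then $1/\rho_+-1/\rho_--2/\varepsilon=O(\varepsilon)$. Hence
\begin{equation}\label{jump}
\int_{O^\varepsilon}u\,\cJ p=\int_\Sigma p\int_{|\rho|>\varepsilon}u(\Gamma(\zeta,\rho))\frac{d\rho}{\rho^2}\,d\sigma+o(1).
\end{equation}
Since $\cA p\in L^1$, the sum of \eqref{transport} and \eqref{jump} tends to $\int u\cA p=\int(au-q)p$. As $2/\varepsilon=\int_{|\rho|>\varepsilon}d\rho/\rho^2$, this proves \eqref{wall}.

\medskip
\emph{Step 3: regularisation.} We use a commutator estimate in the style of \cite{dl}. Fix a compact set $C\subset\Sigma$, a relatively compact open neighbourhood $C'$ of it, and a sufficiently small $\delta>0$. For bounded $U$ on $\Sigma$, define on $C'$
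\begin{align*}
\cS_\varepsilon U&=\int_{\varepsilon<|\rho|\le\delta}(U\circ\pi_\rho-U)\frac{d\rho}{\rho^2},\\
\cB U&=\int\Big(R\circ\Gamma+(w\circ\Gamma)\,U\circ\pi_\rho-U-1_{|\rho|\le\delta}\,(U\circ\pi_\rho-U)\Big)\frac{d\rho}{\rho^2}.
\end{align*}
By \eqref{small}, the bracket in $\cB U$ is $O(\min(\rho^2,1))$, and $\cS_0U$ exists wherever $U$ is smooth. Equations \eqref{rep} and \eqref{wall} say that $\cS_\varepsilon u_0\to-\cB u_0$ as distributions on $C'$.

Let $\chi_\alpha$ be a finite partition of unity near the closure of $C'$, subordinate to charts. Put $M_iU=\sum_\alpha m_i*(\chi_\alpha U)$, where $m_i$ is a standard mollifier of radius $1/i$ in the respective chart. Let $u_i=M_iu_0$ on $C'$ and $u_i=u_0$ elsewhere. Then $u_i\to u_0$ boundedly and almost everywhere. On $C$ consider
\[
\Delta_{i,\rho}=(M_iu_0)\circ\pi_\rho-M_i(u_0\circ\pi_\rho),\qquad|\rho|\le\delta .
\]
In a chart, this is the integral of $u_0(\pi_\rho x')$ against the kernel
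\[
m_i(\pi_\rho x-\pi_\rho x')\,\chi_\alpha(\pi_\rho x')\det d\pi_\rho(x')-m_i(x-x')\,\chi_\alpha(x').
\]
By \eqref{small}, $\pi_\rho x-\pi_\rho x'=x-x'+O(\rho^2|x-x'|)$. So the kernel has $L^1(dx')$ norm $O(\rho^2)$, and $\Delta_{i,\rho}=O(\rho^2)$, uniformly in $i$. For fixed $\rho$ we also have $\Delta_{i,\rho}\to0$ almost everywhere.

For large $i$ we have $\cS_\varepsilon u_i-M_i\cS_\varepsilon u_0=\int_{\varepsilon<|\rho|\le\delta}\Delta_{i,\rho}\,d\rho/\rho^2$ on $C$. Letting $\varepsilon\to0$ gives
\[
\cS_0u_i+M_i\cB u_0=\int_{|\rho|\le\delta}\Delta_{i,\rho}\frac{d\rho}{\rho^2}.
\]
As $i\to\infty$, the right-hand side tends to zero and $M_i\cB u_0$ tends to $\cB u_0$. By Lemma \ref{ac}, $\cB u_i$ tends to $\cB u_0$ as well. All three limits hold boundedly and almost everywhere. Therefore
\begin{equation}\label{harmonic}
\cS_0u_i+\cB u_i\longrightarrow0\qquad\text{boundedly and almost everywhere on }C .
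\end{equation}

\medskip
\emph{Step 4: conclusion.} Put $w_t=\exp(-\int_0^ta(X_{t'})\,dt')$ and
\[
I^i_s=\int_0^{T_s}w_t\,q(X_t)\,dt+w_{T_s}\,u_i(\zeta_s).
\]
The last term is read as zero if $X_0$ or the landing point at $s$ is outside $B$. Let $s_C$ be the infimum of the times at which $\zeta$ is undefined or outside $C$.

Since $u_i$ is smooth near $C$, the increment of $I^i$ up to $s_C$ is the sum of its jumps. The jump at a Poisson point $(s,\rho)$ is
\[
w_{T_{s-}}\big(R\circ\Gamma+(w\circ\Gamma)\,u_i\circ\pi_\rho-u_i\big)(\zeta_{s-})=O(\min(\rho^2,1)).
\]
The compensation formula gives
\[
\bE I^i_{s\wedge s_C}-\bE I^i_0=\bE\int_0^{s\wedge s_C}w_{T_{s'}}\,(\cS_0u_i+\cB u_i)(\zeta_{s'})\,ds' .
\]
By \eqref{harmonic} and Lemma \ref{ac}, this tends to zero as $i\to\infty$. By \eqref{rep}, $\bE I^i_0\to\bE\,u(X_0)$.

Finally let $s\to\infty$ and let $C$ exhaust $\Sigma$. Then $T_{s\wedge s_C}$ increases to $T_\dagger$. If the construction ends with a starting or landing point outside $B$, the last term of $I^i_{s\wedge s_C}$ is eventually zero. Otherwise it is bounded by a constant times $w_{T_{s\wedge s_C}}$. The constant can be taken as $2\|u_0\|_\infty$ for large $i$, because $M_i1\to1$ uniformly on $C'$. This bound tends to zero, by $\lambda>0$ if $T_\dagger=\infty$ and by admissibility if $T_\dagger<\infty$. Dominated convergence yields \eqref{resolvent}. \qed

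\subsection{Example calculation of a fold in a neural network}\label{appnetwork}

Let $n=2s+1$ and $m>s\ge1$. Write $e(b)=(\tanh(bx_1),\dots,\tanh(bx_n))$, so that the network of Example 2 is
\[
\phi(a,b)=\sum_{i=1}^ma_i\,e(b_i)\in\bR^n .
\]
Consider a point with all $a_i>0$ and $0<b_1<\dots<b_s=b_{s+1}=\dots=b_m$.

The $n$ functions $\tanh(b_ix)$ and $x\tanh'(b_ix)$ for $i\le s$, together with $x^2\tanh''(b_sx)$, are linearly independent. Indeed, at $x=\pi\sqrt{-1}/(2b_s)$ the three functions belonging to $b_s$ have poles of orders one, two and three, while the others are regular. The remaining functions are treated in the same way, in decreasing order of $b_i$. By analyticity, for almost all inputs the vectors $e(b_i)$, $e'(b_i)$ for $i\le s$ and $e''(b_s)$ form a basis of $\bR^n$.

Put $\bar a=\sum_{i\ge s}a_i$ and $\bar b=\sum_{i\ge s}a_ib_i/\bar a$. We use the local coordinates
\[
x=\big((a_i,b_i)_{i<s},\bar a,\bar b\big)\in\bR^{n-1},\qquad y=(b_i-\bar b)_{i>s},\qquad w=(a_i/\bar a)_{i>s}.
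\]
With $\phi_0(x)=\sum_{i<s}a_ie(b_i)+\bar a\,e(\bar b)$, Taylor expansion gives
\[
\phi=\phi_0(x)+\tfrac12\sum_{i\ge s}a_i(b_i-\bar b)^2\,e''(\bar b)+O(|y|^3).
\]
The map $\phi_0$ is an immersion, and $e''(\bar b)$ is transverse to it. Choose coordinates $(z',z_n)$ on $\bR^n$ with $\phi_0(x)=(x,0)$ and $dz_n(e''(\bar b))>0$. Then $z'\circ\phi=x+O(|y|^2)$ can replace $x$ as a coordinate.

The function $z_n\circ\phi$ vanishes together with its differential on $\{y=0\}$, and its Hessian in $y$ is positive definite. The Morse lemma with parameters turns it into $|y|^2$. The point is therefore a definite fold with $\ell=m-s$. For the squared error with label vector $z^*$ and the Euclidean metric we have $v=z^*-\phi$. The fold is thus attracting for all $z^*$ in the open half-space $dz_n(z^*-\phi)<0$.

\end{document}
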